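# Distributed Training of Graph Neural Networks at the Optimal Compression Rate: One Logarithm per Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the nodes of a graph are divided among machines, training a Graph Neural Network (GNN) requires them to exchange node data. Compression reduces this traffic, but existing guarantees concern particular algorithms and do not say how much compression is possible. We answer this question for GNNs with norm-bounded graph filters. For an $L$-layer GNN on $n$ nodes, $L\ge2$, the optimal total communication needed to reach a small fixed excess loss is $n/(\log^{(L-1)}n)^{1+o(1)}$ bits, where $\log^{(j)}$ is the $j$-fold logarithm. The upper bound holds for every graph and partition. It shows that no fixed compression ratio causes an unavoidable loss of accuracy on large graphs. The lower bound holds for almost every unweighted graph, every balanced partition and every randomized interactive protocol. Thus each additional layer replaces the best compression ratio by its logarithm, whatever the schedule or the compressor.

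## I. Introduction

A GNN alternates graph filters with point-wise non-linearities. The filters couple nodes stored on different machines, so no machine can evaluate the training loss alone.

Cerviño, Turja, Mostafa, Himayat and Ribeiro [1] reduce the resulting traffic by randomly masking the transmitted activations. They assume normalized signals, a Lipschitz non-linearity and filters of bounded norm, and they allow any partition. At a fixed compression ratio, their guarantee is convergence to a neighborhood of a stationary point. To close this gap, their algorithm VARCO lowers the ratio during training.

This leaves two questions. Is the error at a fixed ratio unavoidable? And how much can any method save, given complete freedom in what it sends and when?

This paper answers both. Sending all features once at constant precision costs $\Theta(n)$ bits, so we say that a training protocol using $n/r$ bits in total has compression ratio $r$. We make three contributions.

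1. We give a protocol that transmits one randomly masked sample of first-layer data and recovers the whole loss function from it. At every fixed compression ratio, its excess loss can be made to vanish as $n$ grows.
2. We prove a nearly matching lower bound for all protocols, including those that use variable rates, stale activations, error feedback or sampling. On almost every graph, no balanced partition escapes it.
3. Together, these results identify the optimal ratio as $(\log^{(L-1)}n)^{1+o(1)}$. It is roughly $\log n$ for two layers, $\log\log n$ for three, and so on.

## Related work

**Distributed GNN Training.** Besides [1], convergence guarantees are known for local training with server corrections [2] and for moving averages of remote embeddings, which need $O(T^{3/4})$ rounds for $T$ iterations [3]. FedGCN [4] exchanges aggregated features once, before training. Our protocol does the same for a vanishing fraction of the nodes. As in [5], we replicate the topology and partition the features. We know of no earlier matching bounds on the bits required under a norm bound on the filters. The lower bounds in [6] concern a different resource, the messages of the GNN itself.

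**Sampling Based Methods.** If each layer averages bounded values over neighbors, neighbor sampling [7] and nested Monte Carlo [8] estimate the loss at a cost independent of $n$. A general bounded filter has entries of both signs. Proposition 2 shows that no such cost is possible for these filters.

**Estimation Under Noise.** Savings of one logarithm are familiar in the estimation of non-smooth functionals [9], [10]. Our iterated logarithm comes from repeating this effect across layers. We borrow the idea of adding noise and then extrapolating from SIMEX [11]. Obtaining the extrapolation weights by duality and complex analysis follows [12].

**Communication Lower Bounds.** Alternating orthogonal transforms with point-wise operations gives the hard Forrelation problems, whose $k$-fold version needs about $n^{1-1/k}$ queries [13]. Hypercontractivity and Fourier growth are established tools for communication bounds [14], [15]. We use Beckner's complex inequality [16]. Our relaxed protocols are a version of the pseudotranscripts of [17], and our induction is in the spirit of round elimination [18].

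## II. Learning Graph Neural Networks

Let $S\in\mathbb R^{n\times n}$ be a graph shift operator and let $X\in\mathbb R^{n\times F}$ contain the node features. A filter with $K$ taps is a linear operator on $\mathbb R^{n\times F}$ of the form $GZ=\sum_{k=0}^{K-1}S^kZH_k$, with $H_k\in\mathbb R^{F\times F}$. A GNN with parameters $H=(G_1,\dots,G_L,H_{\rm out})$ computes
$$X_0=X,\qquad X_l=\rho(G_lX_{l-1}),\qquad \Phi=X_LH_{\rm out},$$
where $H_{\rm out}\in\mathbb R^{F\times F}$. We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. A node subscript selects a row.

### A. Empirical Risk Minimization

Given labels $y_j$, the training problem is
$$\min_{H\in\mathcal H}\ R(H):=\frac1n\sum_{j=1}^n\ell(y_j,\Phi_j).\tag{ERM}$$

**Assumption 1.** The features are normalized: $\|X\|_F^2\le n$.

**Assumption 2.** The functions $\rho$ and $\ell(y,\cdot)$ are 1-Lipschitz, and $\rho(0)=0$.

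**Assumption 3.** The set $\mathcal H$ consists of all parameters with $\|G_l\|\le B$ for every $l$ and $\|H_{\rm out}\|\le B$.

The conditions on signals, non-linearity and filters follow [1]. A Lipschitz loss replaces the smoothness conditions used there.

Throughout, $L\ge2$, $K$, $F$, $B$ and the number of machines are fixed. The letter $C$ denotes a constant independent of $n$, the graph, the partition and the data. Since $\|X_l\|_F\le B^l\sqrt n$, the loss $R$ is $C$-Lipschitz in $H$ for the operator norms. The set $\mathcal H$ is a product of balls in normed spaces of dimension at most $KF^2$. It therefore has nets whose size is bounded independently of $n$ and $S$.

## III. Distributed GNN Training

The nodes are partitioned among $Q$ machines. Every machine knows $S$, the partition, and the features and labels of its own nodes. The machines share randomness, broadcast bits in any number of rounds, and compute freely.

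**Definition 1.** The *training complexity* $\mathsf C_\varepsilon$ of a partitioned graph is the least worst-case number of bits of a protocol that, for all features and labels, outputs $\hat H\in\mathcal H$ satisfying $R(\hat H)\le\min_{\mathcal H}R+\varepsilon$ with probability at least $2/3$.

Call a partition *balanced* if no machine owns more than $2n/3$ nodes. *Almost every graph* means with probability $1-o(1)$ when $S$ is the adjacency matrix of a uniformly random simple graph on $n$ nodes.

**Theorem 1 (Optimal Compression Rate).** *Let $\lambda=\log^{(L-1)}n$. Under Assumptions 1–3, for every $\varepsilon>0$ and all large $n$, every partitioned graph satisfies*
$$\mathsf C_\varepsilon\le C_\varepsilon\,\frac{n(\log\lambda)^2}{\lambda}.$$
*For the architectures and losses of Proposition 2 there are $c,\varepsilon_0>0$ such that, for almost every graph, every balanced partition and every $\varepsilon\le\varepsilon_0$,*
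$$\mathsf C_\varepsilon\ge c\,\frac{n}{\lambda\log\lambda}.$$

*Proof.* For the upper bound, apply Proposition 1 with accuracy $\varepsilon/2$ and $\delta=C'(\log\lambda)/\lambda$, where $C'$ is large. The lower bound is Proposition 2. ∎

## IV. MASKEX: Masking Once and Extrapolating

By Auerbach's lemma, the space of filters has a basis $G^{(1)},\dots,G^{(d)}$ of operators of norm one in which each coefficient of a filter is bounded by the norm of that filter. Here $d\le KF^2$.

Let $X^q$ be $X$ with the rows not owned by machine $q$ set to zero. The *share* $A_i^q$ lists the $i$-th rows of $G^{(1)}X^q,\dots,G^{(d)}X^q$, rounded to multiples of a small constant $\varepsilon'$. The $Q$ shares of a node determine its first-layer activation, up to rounding, for every $H$.

> **Algorithm 1: MASKEX with sampling rate $\delta$**
>
> 1. **Each machine $q$:** compute the shares $A_i^q$ of all nodes.
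> 2. **Each machine $q$:** for every round $c=1,\dots,2^{L-1}$, announce the nodes $i$ with $\tau_{c,i}\le3^L\delta(1+\|A_i^q\|^2)$. The $\tau_{c,i}$ are shared independent uniform variables on $[0,1]$.
> 3. **Each machine:** broadcast its share of every announced node.
> 4. **Each machine:** for every $H$ in a net of $\mathcal H$, estimate the loss on its own nodes as in Appendix A, and broadcast the rounded result.
> 5. **Output** the net point with the smallest estimated loss.

### A. Accuracy of the MASKEX Algorithm

Let $R_0=\frac1n\sum_j\ell(y_j,0)$, which does not depend on $H$.

**Proposition 1 (No Error Floor at Fixed Compression).** *Under Assumptions 1–3, for every $\varepsilon>0$ there are $\delta_0,C>0$ with the following property. Suppose that $\delta\le\delta_0$ and*
$$C\delta^{-1}\log(1/\delta)\le\log^{(L-1)}n.$$
*Then Algorithm 1, stopped after $C\delta\log(1/\delta)\,n$ bits, produces with probability at least $0.9$ a function $\hat R$ such that $\sup_{\mathcal H}|\hat R-(R-R_0)|\le\varepsilon$.*

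*Proof.* See Appendix A. ∎

In particular, for any fixed ratio $r$ and any $\varepsilon>0$, a total of $n/r$ bits suffices once $n$ is large. This is consistent with [1], where decompressed values are fed directly to the network. Here the receiver masks the sample again at several rates and combines the results with signed weights that cancel the bias. The cancellation roughly exponentiates the variance at each layer. The final average over $n$ nodes absorbs this variance, provided that the resulting tower of exponentials stays well below $n$.

## V. Limits of Variable Communication Rates

**Proposition 2 (Lower Bound for All Protocols).** *Let $\rho$ be ReLU or $\tanh$, and let $K\ge3$. Let $\ell(y,v)=\bar\ell(\|y-v\|)$, where $\bar\ell$ is strictly increasing and 1-Lipschitz with $\bar\ell(0)=0$. If $F$ and $B$ exceed constants depending only on $L$, $\rho$ and $\bar\ell$, there are $c,\varepsilon_0>0$ such that, for almost every graph and every balanced partition,*
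$$\mathsf C_{\varepsilon_0}\ge\frac{c\,n}{\log^{(L-1)}n\cdot\log^{(L)}n}.$$

*Proof.* See Appendix B. ∎

On a typical graph, three taps suffice to remove the top eigenvector and leave a bounded filter that resembles a random sign matrix. We hide bits in the parities of heavy-tailed integers and spread these integers over the graph with that filter. One GNN layer can decode the bits. A protocol with about $n/\lambda$ bits, however, conveys only about $ne^{-\lambda}$ bits concerning them. Nesting the encoding $L-1$ times gives the bound.

## VI. Conclusion

We determined the communication complexity of training bounded-filter GNNs up to a factor $(\log^{(L)}n)^3$. Every fixed compression ratio is asymptotically compatible with full accuracy, while no protocol saves much more than an iterated logarithm.

The results are asymptotic in $n$, and we make no claim about running time or practical constants. The upper bound requires a replicated topology. The lower bound holds without replication as well, but it uses dense graphs and three taps, so it does not cover one-hop mean aggregation.

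## Appendix A. Proof of Proposition 1

Fix $H\in\mathcal H$. Constants may depend on $\varepsilon'$, except for $C_*$. None depends on $\delta$.

Put $w_i=1+\max_q\|A_i^q\|^2$, and let $u$ be the first-layer output computed from the rounded shares. Then
$$\sum_iw_i\le Cn,\qquad\|u_i\|^2\le Cw_i,\qquad\|u-X_1\|_F\le C_*\varepsilon'\sqrt n.\tag{1}$$
Call node $i$ *heavy* if $3^L\delta w_i\ge1$, and *light* otherwise. Heavy nodes are always revealed. In each round, light nodes are selected independently with probabilities $3^L\delta w_i$.

A *mask* $\omega$ is a binary vector indexed by pairs (round, light node), for some set of rounds. At *rate* $t\le3^L\delta$, its entries are independent with means $tw_i$. An *estimator* is a function $h(\omega)$ with $n$ rows and a bounded number of columns that can be computed from the shares of the heavy and selected nodes. A complex entry counts as two real entries.

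Let $Dh(\omega)$ be the matrix whose column $\alpha$ is the vectorized change in $h$ when bit $\alpha$ is flipped. Write $\|Dh\|=\max_\omega\|Dh(\omega)\|$. We first establish five lemmas.

**Lemma 1 (Estimator Calculus).**

*(a) At every rate, $\operatorname{Var}\langle v,h\rangle\le\|Dh\|^2\|v\|_F^2$.*

*(b) The map $h\mapsto\|Dh\|$ is a seminorm. It does not increase when $h(\omega)$ is replaced by $h(\omega\circ\zeta)$, where $\circ$ is the entry-wise product and $\zeta$ is a fixed mask. An estimator at one rate yields an estimator at any higher rate with the same mean and no larger bounds.*

*(c) Suppose that the maps $\Psi_j$ have first and second derivatives bounded by $A$ on a convex set containing all values of $h_j$. Then $h'_j=\Psi_j(h_j)$ satisfies $\|Dh'\|\le CA(\|Dh\|+\|Dh\|^2)$.*

*Proof.* Part (a) is the Efron–Stein inequality. In (b), the restriction only replaces some columns by zero. To raise the rate from $t$ to $t'$, average $h(\omega\circ\zeta)$ over independent Bernoulli$(t/t')$ entries $\zeta$.

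For (c), let $\Delta_{j\alpha}$ be the change in row $j$ when bit $\alpha$ is flipped. The change in $h'_j$ is $\Psi_j'(h_j)\Delta_{j\alpha}+O(A\|\Delta_{j\alpha}\|^2)$. The first terms form a matrix of norm at most $A\|Dh\|$. The matrix $(\|\Delta_{j\alpha}\|^2)$ has row and column sums at most $C\|Dh\|^2$, so Schur's test bounds the remainder. ∎

**Lemma 2 (From Exponentials to a Layer).** *Put $b=3F+4$. There is a constant $\Lambda$ such that the following holds for all large $M$ and all $A\ge1$. Let $\tilde z$ be an estimator with mean $z\in\mathbb R^{n\times F}$ and $\|D\tilde z\|\le M$. For $\|\xi\|\le\Lambda$, let $e_\xi$ be complex estimators, continuous in $\xi$ and using rounds not used by $\tilde z$, such that*
$$|\mathbb Ee_{\xi,j}-e^{\mathrm i\langle\xi,z_j\rangle}|\le M^{-b},\qquad|e_{\xi,j}|\le A,\qquad\|De_\xi\|\le A.\tag{2}$$
*Then, for any $\max(1,B)$-Lipschitz maps $\psi_j$ from $\mathbb R^F$ to $\mathbb R^F$ or $\mathbb R$, there is an estimator $h$ with $\|\mathbb Eh_j-\psi_j(z_j)\|\le\varepsilon'$ for all $j$ and $\|Dh\|\le(AM)^C$. Row $j$ of $h$ uses only the map $\psi_j$.*

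*Proof.* Fix a real Schwartz function $\chi$ with spectrum in the unit ball, $\chi(0)=1$ and $\int\chi\ne0$. Convolve $\psi_j$ with a normalized dilate of $\chi$. For a large constant $\Lambda$, this gives $\tilde\psi_j$ that is uniformly within $\varepsilon'/2$ of $\psi_j$, has spectrum in the ball of radius $\Lambda-1$, and has bounded derivatives of every positive order. Define
$$\varphi_{j,x}(v)=\big(\tilde\psi_j(x+v)-\tilde\psi_j(x)\big)\chi(v/M^3).$$
This is a Schwartz function, and
$$\varphi_{j,x}(v)=\int_{\|\xi\|\le\Lambda}\hat\varphi_{j,x}(\xi)e^{\mathrm i\langle\xi,v\rangle}d\xi.$$
Integrating the bound $C(1+\|v\|)|\chi(v/M^3)|$ shows that $\hat\varphi_{j,x}$ and its first two derivatives in $x$ are at most $CM^{3F+3}$. Since $\chi$ is Lipschitz and $\chi(0)=1$,
$$\|\tilde\psi_j(z_j)-\tilde\psi_j(x)-\varphi_{j,x}(z_j-x)\|\le C\|z_j-x\|^2/M^3.$$

Set
$$h_j=\tilde\psi_j(\tilde z_j)+\operatorname{Re}\int_{\|\xi\|\le\Lambda}\hat\varphi_{j,\tilde z_j}(\xi)\,e^{-\mathrm i\langle\xi,\tilde z_j\rangle}\,e_{\xi,j}\,d\xi.$$
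Lemma 1(a) gives $\mathbb E\|\tilde z_j-z_j\|^2\le FM^2$. By independence and (2), the bias is at most $\varepsilon'/2+C/M\le\varepsilon'$. Lemma 1(b) and (c), applied to the pair $(\tilde z,e_\xi)$, give the bound on $\|Dh\|$. ∎

**Lemma 3 (Exponentials at the Second Layer).** *Let $z=G_2u$, and let $\delta$ be small. At rate $\delta$, the hypotheses of Lemma 2 can be met with two rounds, $M=C/\delta$ and $A=e^{C/\delta}$.*

*Proof.* Put $p_i=\delta w_i$. In the first round, replace $u_i$ by $\omega_iu_i/p_i$ at the light nodes and apply $G_2$. By (1), the result $\tilde z$ has mean $z$ and $\|D\tilde z\|\le C/\delta$.

Write $\langle\xi,z_j\rangle=\sum_i\theta_{ji}$, where $\theta_{ji}$ is the contribution of $u_i$. By (1) and $\|G_2\|\le B$, the matrix $(\theta_{ji}/\sqrt{w_i})$ has norm at most $C$. With the second round, form
$$Y_j=\prod_{i\text{ heavy}}e^{\mathrm i\theta_{ji}}\prod_{i\text{ light}}(1+\omega_iv_{ji}),\qquad v_{ji}=\frac{e^{\mathrm i\theta_{ji}}-1}{p_i}.$$
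Independence gives $\mathbb EY_j=e^{\mathrm i\langle\xi,z_j\rangle}$ and
$$\mathbb E|Y_j|^2\le\prod_{i\text{ light}}(1+\theta_{ji}^2/p_i)\le e^{C_1/\delta}.$$

We have $|1+v_{ji}|=|e^{\mathrm i\theta_{ji}}-(1-p_i)|/p_i\ge1$. On the set $|1+v|\ge1$, the principal logarithm satisfies $|\operatorname{Log}(1+v)-v|\le C|v|^2$. Hence $Y_j=e^{Z_j}$, where $Z_j$ is affine in $\omega$ with coefficients
$$\mathrm i\theta_{ji}/p_i+O(\theta_{ji}^2/p_i^2).$$
The matrix $(\theta_{ji}/p_i)$ has norm at most $C/\delta$, so Schur's test gives $\|DZ\|\le C/\delta^2$.

Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $T=(C_1+1)/\delta$ and $e_{\xi,j}=e^{Z_j}\vartheta(\operatorname{Re}Z_j-T)$. Its bias is at most $e^{-T}\mathbb E|Y_j|^2\le e^{-1/\delta}\le M^{-b}$. Its modulus is at most $e^{T+1}$, and Lemma 1(c) gives $\|De_\xi\|\le e^{C/\delta}$. ∎

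Deeper layers do not have this product structure. The next lemma replaces it.

**Lemma 4 (Squaring a Mean).** *Let $g$ be a complex estimator at rate $t$ with $|g_j|\le A$ and $\|Dg\|\le A$, where $A$ is large. Let $0<\gamma<1$ and $(1+\gamma)t\le3^L\delta$. There is an estimator $g'$ at rate $(1+\gamma)t$, using the same rounds, with*
$$|\mathbb Eg'_j-(\mathbb Eg_j)^2|\le1/A,\qquad|g'_j|\le A^{14/\gamma},\qquad\|Dg'\|\le A^{14/\gamma}.$$

*Proof.* Let $I=[1-\gamma,1]$, let $\mathbb D$ be the unit disc, and put $a=\gamma/(2-\gamma)$. The map
$$x\mapsto\sqrt{\big((1-x)/(1+x)\big)^2-a^2}$$
sends $\mathbb D\setminus I$ conformally onto the right half-plane. It sends the slit to $[-\mathrm ia,\mathrm ia]$ and $0$ to $\sqrt{1-a^2}$. The harmonic measure of the slit from $0$ is therefore $\alpha=\frac2\pi\arcsin a\ge\gamma/\pi$.

For every polynomial $v$, the two-constants theorem [19] gives $|v(0)|\le(\sup_I|v|)^\alpha(\sup_{\mathbb D}|v|)^{1-\alpha}$. Consequently,
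$$|v(0)|\le A^{3\pi/\gamma}\sup_I|v|+A^{-3}\sup_{\mathbb D}|v|.$$
Apply Hahn–Banach in $C(I)\oplus C(\overline{\mathbb D})$. We obtain a complex measure $\mu$ on $I$, of total variation at most $A^{3\pi/\gamma}$, such that every polynomial satisfies
$$\Big|v(0)-\int v\,d\mu\Big|\le A^{-3}\sup_{\mathbb D}|v|.\tag{3}$$

For $r\in I$, consider two masks $\omega^1,\omega^2$ of rate $t$ whose coordinate pairs are independent and have correlation $r$. A pair with marginal mean $p$ differs from $(0,0)$ with probability $p+p(1-p)(1-r)\le(1+\gamma)p$. We can thus write
$$(\omega^1,\omega^2)=(\omega\circ\zeta^1,\omega\circ\zeta^2),$$
where $\omega$ has rate $(1+\gamma)t$ and $(\zeta^1,\zeta^2)$ is independent of $\omega$. Only the entries of $\zeta^1,\zeta^2$ at selected nodes matter, and their law is known from the revealed shares. Define
$$g'_j(\omega)=\int\mathbb E_\zeta\big[g_j(\omega\circ\zeta^1)\,g_j(\omega\circ\zeta^2)\big]\,d\mu(r).$$

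Expand $g_j$ in the orthonormal product basis at rate $t$. Then
$$\mathbb E[g_j(\omega^1)g_j(\omega^2)]=\sum_Tr^{|T|}\hat g_j(T)^2.$$
This polynomial in $r$ equals $(\mathbb Eg_j)^2$ at zero. By Parseval's identity, its modulus is at most $A^2$ on $\mathbb D$. Now (3) bounds the bias. By Lemma 1, both $|g'_j|$ and $\|Dg'\|$ are at most $CA^{3+3\pi/\gamma}\le A^{14/\gamma}$. ∎

**Lemma 5 (Exponentials at Deeper Layers).** *Let $\tilde z$ be an estimator at rate $t\le3^{L-1}\delta$ with mean $z$ and $\|D\tilde z\|\le M$, where $M$ is large. Using as many new rounds as $\tilde z$ uses, one can obtain (2) at rate $3t$ with $\log A\le M^{C\log\log M}$.*

*Proof.* Let $N=\lceil(b+3)\log_2M\rceil$ and $k=2^N$. Evaluate $\tilde z$ on the new rounds and put $g_j=e^{\mathrm i\langle\xi,\tilde z_j\rangle/k}$. Taylor's theorem and Lemma 1(a) give $|\mathbb Eg_j-e^{\mathrm i\langle\xi,z_j\rangle/k}|\le CM^2/k^2$. Both numbers lie in the closed unit disc, so
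$$|(\mathbb Eg_j)^k-e^{\mathrm i\langle\xi,z_j\rangle}|\le CM^2/k\le M^{-b}/2.$$

Also $\|Dg\|\le CM^2$. Apply Lemma 4 a total of $N$ times with $\gamma=1/N$, starting from the bound $A_0=M^{C_2}$. An error $e\le1$ in the mean becomes at most $3e+1/A_0$ after one squaring. The accumulated error is thus at most $3^N/A_0\le M^{-b}/2$ for a large constant $C_2$.

The final rate is $(1+1/N)^Nt\le3t$. The final bound satisfies $\log A=(14N)^N\log A_0\le M^{C\log\log M}$. The measures $\mu$ do not depend on $\xi$, so the result is continuous in $\xi$. ∎

*Proof of Proposition 1.* Use $\psi_j=\rho$ at the layers $l<L$. At layer $L$ use $\psi_j(z)=\ell(y_j,\rho(z)H_{\rm out})-\ell(y_j,0)$, which the owner of node $j$ knows.

Lemmas 3 and 2 give an estimator $h^{(2)}$. Given $h^{(l-1)}$, apply Lemmas 5 and 2 to $\tilde z=G_lh^{(l-1)}$, using Lemma 1(b) to equalize the rates. The resulting $h^{(l)}$ uses $2^{l-1}$ rounds at rate $3^{l-2}\delta$. A last use of Lemma 1(b) lets us evaluate $h^{(L)}$ on the masks of Algorithm 1.

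*Bias.* Each row of $\mathbb Eh^{(l)}$ is within $\varepsilon'$ of the exact layer applied to $\mathbb Eh^{(l-1)}$, where $\mathbb Eh^{(1)}$ means $u$. By (1) and the Lipschitz bounds, the mean of $\frac1n\sum_jh^{(L)}_j$ is within $C_*\varepsilon'$ of $R(H)-R_0$.

*Variance.* We have $\|Dh^{(l)}\|\le M_l$, where $\log M_2=C/\delta$ and
$$\log\log M_{l+1}=C\log M_l\cdot\log\log M_l.$$
Thus $\log^{(2)}M_3\le C\delta^{-1}\log(1/\delta)$. For $l\ge3$ and small $\delta$, we get $\log^{(l)}M_{l+1}\le2\log^{(l-1)}M_l$. Hence $\log^{(L-1)}M_L\le C\delta^{-1}\log(1/\delta)$, and the hypothesis on $\delta$ gives $M_L\le n^{1/4}$. By Lemma 1(a), each machine's part of $\frac1n\sum_jh^{(L)}_j$ has variance at most $n^{-1/2}$.

Take an $\varepsilon'$-net of $\mathcal H$. By Chebyshev's inequality, with probability $1-Cn^{-1/2}$ all parts at all net points are within $\varepsilon'$ of their means. The means are bounded, so Step 4 costs $O(1)$ bits. Extend $\hat R$ to $\mathcal H$ by nearest net points, and choose $\varepsilon'$ small enough that the total error is at most $\varepsilon$.

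*Communication.* Step 2 announces a bounded number of sets of expected size at most $C\delta n$. This costs $C\delta\log(1/\delta)n$ bits in expectation. The expected cost of Step 3 is at most
$$C\sum_i\min(1,\delta w_i)(1+\log w_i)\le C\delta\log(1/\delta)\sum_iw_i\le C\delta\log(1/\delta)\,n.$$
Stopping at twenty times the bound on the expected cost adds at most $0.05$ to the failure probability. ∎

## Appendix B. Proof of Proposition 2

Group the machines into two players whose node sets $V_A,V_B$ each have size at least $n/3$. This is possible for every balanced partition.

Fix a small $\beta\in(0,1/2)$, to be chosen in Lemma 7, and put $m_l=\lfloor\beta^{2l}n\rfloor$. In Lemmas 6 and 7, constants depend on $\beta$ only when written $C_\beta$. Afterwards all constants may depend on it. With $\mu_1$ the largest eigenvalue of $S$, define
$$W=\frac{2S-\mathbf 1\mathbf 1^\top+I}{\sqrt n},\qquad\tilde W=\frac2{\sqrt n}\,S\Big(I-\frac S{\mu_1}\Big).$$
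Multiplication by $\tilde W$ is a filter with three taps.

### A. The Hard Instance

**Lemma 6 (Typical Graphs).** *Almost every graph has the following properties.*

*(a) For all $k$, every submatrix of $\sqrt nW$ with at most $k$ rows and columns has squared norm at most $Ck\log(en/k)$. Also $\|\tilde W\|\le C$.*

*(b) For all $V_A,V_B$ as above, there are disjoint node sets $J_1,\dots,J_L$ with $|J_l|=m_l$ such that the matrices*
$$E_l=\sqrt{\frac n{m_l}}\,W_{J_{l-1},J_l},\qquad D_l=\frac{\sqrt{nm_l}}{m_{l-1}}\,\tilde W_{J_l,J_{l-1}},\qquad P_A=\frac n{|V_A|}\,W_{V_A,J_1}$$
*satisfy, for $2\le l\le L$,*
$$\|D_lE_l-I\|\le C\beta,\qquad\|D_l\|\le C\sqrt{\frac{m_l}{m_{l-1}}},\qquad\|\tilde W_{J_1,V_A}P_A-I\|_F\le C\beta\sqrt{m_1}.$$
*The last bound also holds with $B$ in place of $A$.*

*Proof.* For fixed unit vectors $x,x'$, the variable $\langle x,\sqrt nWx'\rangle$ is subgaussian with an absolute constant. A union bound over $1/4$-nets of $k$-sparse unit vectors, which have size at most $(9en/k)^k$, proves the first claim with failure probability at most $n^{-2}$ for each $k$. In particular, $\|W\|\le C$.

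We have $2S/\sqrt n=W-I/\sqrt n+\mathbf 1\mathbf 1^\top/\sqrt n$. Its top eigenvalue is at least $\sqrt n-C$, and by interlacing the others lie in $[-C,C]$. Passing to $\tilde W$ replaces the top eigenvalue by zero and moves the others by $O(n^{-1/2})$. Thus $\|\tilde W\|\le C$. Moreover, $\tilde W-W$ is a bounded matrix of rank at most two plus a matrix of norm $O(n^{-1/2})$. Hence $\|\tilde W-W\|_F\le C$.

Choose the disjoint sets $J_l$ uniformly at random. The matrix $U_l=\sqrt nW_{J_{l-1},J_l}$ has independent sign entries. By [20, Theorem 4.6.1], with probability $1-o(1)$,
$$\|U_l^\top U_l/m_{l-1}-I\|\le C\sqrt{m_l/m_{l-1}}\le C\beta.\tag{4}$$
By Fubini's theorem and Markov's inequality, for almost every graph (4) holds for all $l$ with probability at least $0.9$ over the sets. Fix such a graph and any $V_A,V_B$.

The matrix $\Sigma=\frac n{|V_A|}W_{\cdot,V_A}W_{V_A,\cdot}$ has $\|\Sigma\|_F^2\le Cn$, and its diagonal entries are within $3/n$ of one. Averaging over the sets gives
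$$\mathbb E\|\Sigma_{J_1,J_1}-I\|_F^2\le C\beta^2m_1,\qquad\mathbb E\|(\tilde W-W)_{J_l,J_{l-1}}\|_F^2\le Cm_lm_{l-1}/n^2.$$
By Markov's inequality, some choice of sets satisfies (4), these bounds with larger constants, and the analogous bound for $V_B$. Now
$$D_lE_l=\frac{U_l^\top U_l}{m_{l-1}}+\frac{\sqrt n}{m_{l-1}}(\tilde W-W)_{J_l,J_{l-1}}U_l,$$
and the last term has norm at most $C\sqrt{m_l/n}\le C\beta$. The bound on $D_l$ follows from the same estimates. Finally, $\tilde W_{J_1,V_A}P_A$ differs from $\Sigma_{J_1,J_1}$ by $O(1)$ in Frobenius norm. ∎

**Hiding a bit in an integer.** Let $\nu_0(z)=c_0(\sin(z/6)/z)^6$, normalized to sum to one over $\mathbb Z$. This is an even entire function with $|\nu_0(x+\mathrm ih)|\le Ce^{|h|}(1+x^2)^{-3}$.

Let $f$ be entire and bounded on horizontal strips. Apply the residue theorem to $\nu_0(z)f(z)/\sin(\pi z)$ on the strip $|\operatorname{Im}z|\le h$, where $h\ge1$. Since $|\sin\pi z|\ge\sinh\pi h$ on the boundary, we obtain a complex measure $\mu_h$ on the lines $\operatorname{Im}z=\pm h$, independent of $f$, with
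$$\sum_{z\in\mathbb Z}(-1)^z\nu_0(z)f(z)=\int f\,d\mu_h,\qquad\int|d\mu_h|\le Ce^{-2h}.\tag{5}$$
Taking $f=1$ and $h\to\infty$ shows that
$$\nu_a(z)=\nu_0(z)\big(1+a(-1)^z\big)$$
is a probability distribution on $\mathbb Z$ for every $a\in[-1,1]$. It has mean zero and a bounded fourth moment. When $a=\pm1$, a sample satisfies $(-1)^z=a$.

**Nested encoding.** Put $\kappa_l=\beta^{2^{1-l}}$, $t_l=\lceil\kappa_l^{-4}\rceil$, $d_L=1$ and $d_{l-1}=2t_ld_l$. Level $l$ consists of two sign arrays $a^l,b^l$ indexed by $I_l=J_l\times\{1,\dots,d_l\}$.

Draw a uniform secret $\sigma\in\{\pm1\}$ and an independent uniform $y\in\{\pm1\}^{J_L}$. Set $a^L=\sigma y$ and $b^L=\mathbf 1$. For $l=L,\dots,2$, generate level $l-1$ as follows.

1. Draw arrays $z,z'$ with independent entries $z_\alpha\sim\nu_{a^l_\alpha}$ and $z'_\alpha\sim\nu_{b^l_\alpha}$.
2. Form $\theta\in\mathbb R^{I_{l-1}}$ by concatenating $t_l$ copies of $\frac14\sin(\kappa_lE_lz)$ and $t_l$ copies of $\frac14\sin(\kappa_lE_lz')$. The sine acts entry-wise. Call the two halves of the index set $I^A$ and $I^B$.
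3. Draw independent sign pairs $(a_i^{l-1},b_i^{l-1})$ with uniform marginals and $\mathbb E[a_i^{l-1}b_i^{l-1}]=\theta_i$.

Let $x$ equal $P_Aa^1$ on $V_A$ and $P_Bb^1$ on $V_B$. The features consist of $x$, a constant channel and the indicators of $J_1,\dots,J_L$. They are padded with zeros and scaled by a constant to satisfy Assumption 1. The label is $(y_j,0,\dots,0)$ on $J_L$ and zero elsewhere. Given $y$, one player's data depend only on $a^1$ and the other's only on $b^1$.

Put $\Delta=\bar\ell(1)\beta^{2L}$.

**Lemma 7 (A GNN Decodes the Instance).** *If $\beta$ is small enough and then $F,B$ are large enough, $\mathbb E\min_{\mathcal H}R\le\Delta/200$.*

*Proof.* Let $\operatorname{saw}$ interpolate linearly the values $(-1)^j$ at the integers $|j|\le1/\beta$ and zero at all other integers. It is 2-Lipschitz and bounded by one. Define
$$\hat u^1=-\operatorname{saw}\big(\tfrac12(\tilde Wx)_{J_1}\big),\qquad\hat u^l=\operatorname{saw}\big(4\kappa_l^{-1}D_l(\bar u+\bar u')\big),$$
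where $\bar u$ and $\bar u'$ average the $t_l$ blocks of $\hat u^{l-1}$ in $I^A$ and $I^B$, respectively. Let
$$e_l^2=\mathbb E\|\hat u^l-a^l\circ b^l\|_F^2/|I_l|.$$
Signs satisfy $ab=-\operatorname{saw}((a+b)/2)$. Each of $a^1,b^1$ is uniform, so Lemma 6(b) gives $e_1\le C\beta$.

Let $l\ge2$. The entries of $E_l$ are $\pm m_l^{-1/2}$, so the entries of $E_lz$ and $E_lz'$ have bounded fourth moments. Using $|\sin v-v|\le v^2$, the root mean square entry of
$$4\kappa_l^{-1}(\bar u+\bar u')-E_l(z+z')$$
is at most $C\big(e_{l-1}/\kappa_l+1/(\kappa_l\sqrt{t_l})+\kappa_l\big)$. The three terms come from the previous error, the sampling in Step 3, and the sine.

Now apply $D_l$ and use Lemma 6(b). We have $\operatorname{saw}(z_\alpha+z'_\alpha)=a_\alpha^lb_\alpha^l$ unless $|z_\alpha+z'_\alpha|>1/\beta$, which has probability at most $C\beta^2$. Therefore
$$e_l\le C(e_{l-1}/\kappa_l+\kappa_l+\beta).$$
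Since $\kappa_1=\beta$ and $\kappa_{l-1}=\kappa_l^2$, induction gives $e_L\le C\kappa_L$. Choose $\beta$ so that $e_L\le\bar\ell(1)/400$. The prediction $\sigma\hat u^L$, extended by zero, then has expected loss at most $\Delta/400$.

It remains to approximate this recursion by a GNN. Extend all arrays by zero. Step $l$ multiplies by $\tilde W$ and by a bounded channel matrix, producing $v$ with $\|v\|_F\le C_\beta\sqrt n$. It then outputs $\pm\operatorname{saw}(v)\mathbf 1_{J_l}$. We make two replacements.

First, use $\pm\operatorname{saw}(v+T(1-\mathbf 1_{J_l}))$ for a large constant $T$. This changes at most $C_\beta n/(T-1/\beta-1)^2$ entries, each by at most one.

Second, approximate $\operatorname{saw}$ uniformly on $\mathbb R$ by a finite sum $\sum_rc_r\rho(\alpha_rv+\beta_r)$. For ReLU this is exact. For $\tanh$, start from $\operatorname{saw}(v)=\frac12\int\operatorname{saw}'(s)\operatorname{sign}(v-s)\,ds$, replace the sign by a steep $\tanh$, and take Riemann sums.

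The coefficients $c_r$ are absorbed into the next filter or the readout. The constant and indicator channels pass through the tap $k=0$, up to known nonzero factors. Each step is now one GNN layer, with width and filter norm bounded independently of $n$. The exact steps are $C_\beta$-Lipschitz, so the output error can be made smaller than $\Delta\sqrt n/400$ in Frobenius norm. This adds at most $\Delta/400$ to the loss. ∎

**Lemma 8 (Concentration of the Loss).** *Let $r_\sigma(H)=\mathbb E[R(H)\mid\sigma]$. Then $\sup_{\mathcal H}|R-r_\sigma|\to0$ in probability, and $r_+(H)+r_-(H)\ge\Delta-o(1)$ uniformly in $H$.*

*Proof.* Negating both $\sigma$ and $y$ preserves $a^L$ and negates the labels. For a unit vector $e$ and any $v$, we have $\ell(e,v)+\ell(-e,v)\ge\bar\ell(1)$. Summing over $J_L$ proves the second claim.

Call a function of $O(n)$ coordinates *stable* if it is bounded and uniformly continuous for the Hamming distance divided by $n$, with bound and modulus independent of $n$. By infimal convolution, such a function is uniformly approximated, to any fixed accuracy, by one with bounded differences $O(1/n)$. By McDiarmid's inequality, a stable function of independent coordinates is therefore within $o(1)$ of its mean in probability.

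For fixed $H$, the loss is a stable function of $(a^1,b^1,y)$. Suppose that $f(a^{l-1},b^{l-1},y)$ is stable. Given $(z,z',y)$, the sign pairs are independent, so $f$ concentrates around its conditional mean $f_1(z,z',y)$.

Changing $(z,z')$ by Frobenius distance $h\sqrt n$ changes $\theta$ by at most $Chn$ in $\ell_1$. Coupling the sign pairs shows that $f_1$ is uniformly continuous in $(z,z')$ for the distance $\|\cdot\|_F/\sqrt n$. Hence clipping the entries of $z,z'$ to $[-T,T]$ changes $f_1$ by an amount that tends to zero in mean as $T\to\infty$, uniformly in $n$ and $(a^l,b^l,y)$.

For fixed $T$, the clipped function is stable. The entries of $z,z'$ are independent given $(a^l,b^l)$, so $f_1$ concentrates around its conditional mean $f_2(a^l,b^l,y)$. Each entry of $a^l,b^l$ affects the law of only one integer. Thus $f_2$ is a uniform limit of stable functions and is itself stable.

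Induction over $l$, followed by concentration over $y$, gives the first claim for fixed $H$. A finite net makes it uniform. ∎

### B. Eliminating One Layer

A *scheme* on a level is a finite family of pairs of nonnegative functions $f_\pi(a),g_\pi(b)$ such that $\sum_\pi f_\pi(a)g_\pi(b)\le1$ for all sign arrays $a,b$. Each index $\pi$ carries a guess for $\sigma$ and has probability $f_\pi(a)g_\pi(b)$. The *cost* of the scheme is
$$\log\sum_\pi\max f_\pi\cdot\max g_\pi.$$
A deterministic protocol with $k$ bits gives a scheme of cost at most $k$, through the indicators of its rectangles. Fixing some coordinates of $a$ and $b$ gives a scheme of no larger cost.

For complex $\theta$ and a sign array $V$ on $I^A\cup I^B$, put
$$f_\pi^\theta(V)=\sum_{u\in\{\pm1\}^{I^A}}f_\pi(V\circ u)\prod_{i\in I^A}\frac{1+\theta_iu_i}2,$$
where $u$ is extended by ones. Define $g_\pi^\theta$ in the same way with $I^B$. For uniform $V$ and real $\theta$, the probability of $\pi$ under Step 3 of the encoding is $\mathbb E_V[f_\pi^\theta g_\pi^\theta]$. Set
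$$N(\theta)=\sum_\pi\mathbb E_V|f_\pi^\theta(V)|\,|g_\pi^\theta(V)|.$$

We use Beckner's inequality [16] in the following form. Let $1<p\le2$ and $q=p/(p-1)$, and let the real numbers $s_i$ satisfy $s_i^2\le p-1$. On the uniform sign cube, the operator that multiplies each character $\prod_{i\in T}V_i$ by $\prod_{i\in T}(\mathrm is_i)$ has norm at most one from $L^p$ to $L^q$. Beckner treats $s_i=\sqrt{p-1}$. The general case follows by composing with a real noise operator, which contracts $L^p$.

**Lemma 9 (Complex Correlations).** *Let a scheme have cost at most $k$, a positive integer. Let $\theta_i=\frac14\sin(x_i+\mathrm i\eta_i)$ with $x_i,\eta_i$ real. If the $k$ largest values of $\eta_i^2$ sum to at most $\Gamma\le k$, then $N(\theta)\le e^{2\Gamma}$.*

*Proof.* By a limit, we may assume that $\Gamma>0$. Each $\theta_i$ enters only one of $f_\pi^\theta,g_\pi^\theta$, and it does so affinely. So if $\theta_i=\sum_rc_r\theta_i^{(r)}$ with $\sum_rc_r=1$, then $N(\theta)\le\sum_r|c_r|N(\theta^{(r)})$. Note also that $|\eta_i|\le1$ implies $|\operatorname{Re}\theta_i|\le\frac12$ and $|\operatorname{Im}\theta_i|\le|\eta_i|/2$.

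At the $k$ coordinates with the largest $|\eta_i|$, write $\theta_i$ as a combination of $+1$ and $-1$. The resulting factor is $\frac12(|1+\theta_i|+|1-\theta_i|)$. This is at most $1+\eta_i^2$ if $|\eta_i|\le1$, and at most $1+e^{|\eta_i|}/4$ otherwise. In both cases it is at most $e^{\eta_i^2}$. These coordinates contribute at most $e^\Gamma$ in total.

Every other coordinate has $\eta_i^2\le\Gamma/k\le1$. Write $\theta_i$ as a convex combination of $\operatorname{sign}(\operatorname{Re}\theta_i)$ and $\mathrm is_i$, where
$$s_i=\frac{\operatorname{Im}\theta_i}{1-|\operatorname{Re}\theta_i|},\qquad s_i^2\le\Gamma/k.$$

At a coordinate with parameter $\pm1$, conditioning on $V_i$ fixes $(a_i,b_i)$ and restricts the scheme. It therefore suffices to prove $N\le e^\Gamma$ when all parameters have the form $\mathrm is_i$.

Take $p=1+\Gamma/k$. Write $L^p_BL^q_A$ for the mixed norm with inner exponent $q$ over $V_{I^A}$ and outer exponent $p$ over $V_{I^B}$, and similarly for other orders. The inequalities of Beckner and Minkowski give
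$$\|f_\pi^\theta\|_{L^p_BL^q_A}\le\|f_\pi\|_p,\qquad\|g_\pi^\theta\|_{L^q_BL^p_A}\le\|g_\pi^\theta\|_{L^p_AL^q_B}\le\|g_\pi\|_p.$$
Apply Hölder's inequality first in $V$ and then in $\pi$:
$$N\le\sum_\pi\|f_\pi\|_p\|g_\pi\|_p\le\sum_\pi(\mathbb Ef_\pi\,\mathbb Eg_\pi)^{1/p}(\max f_\pi\max g_\pi)^{1/q}\le e^{k/q}\le e^\Gamma.\qquad∎$$

**Lemma 10 (Layer Elimination).** *There is a constant $C_0$ with the following property. Let $\lambda=\lambda(n)\to\infty$ with $\lambda\le\log n$, and put $k(\lambda)=\lfloor n/(C_0\lambda\log\lambda)\rfloor$. For large $n$, a scheme on level $l-1$ of cost at most $k(\lambda)$ yields a scheme on level $l$ of cost at most $2|I_l|e^{-3\lambda}$. On every input, the new scheme gives each guess at least the probability that the old scheme gives it on the encoded input, minus $o(1)$.*

*Proof.* Write $k=k(\lambda)$, $m=|I_l|$ and $s=\lceil ne^{-2\lambda}\rceil$. For large $n$ we have $\lambda s\le k$.

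Index the new scheme by the pairs $\tau=(\pi,V)$, keep the guess of $\pi$, and define
$$\tilde f_\tau(a)=2^{-|I_{l-1}|}\,\mathbb E_{z\sim\nu_a}f_\pi^\theta(V),\qquad\tilde g_\tau(b)=\mathbb E_{z'\sim\nu_b}g_\pi^\theta(V).$$
Here $\nu_a$ is the product of the laws $\nu_{a_\alpha}$. These definitions make sense because $f_\pi^\theta$ depends only on $z$ and $g_\pi^\theta$ only on $z'$. This scheme simulates the old one exactly. Its functions extend to nonnegative multi-affine functions on $[-1,1]^m$.

We claim that for all $a,b\in[-1,1]^m$ and all sets $T,T'\subseteq I_l$ of size at most $s$,
$$\sum_\tau|\partial_T\tilde f_\tau(a)|\,|\partial_{T'}\tilde g_\tau(b)|\le e^{-3\lambda j},\qquad j=|T|+|T'|.\tag{6}$$
Differentiating in $a_\alpha$ replaces $\nu_{a_\alpha}$ by $(-1)^z\nu_0(z)$. The integrands are trigonometric polynomials, so (5) applies with $h=2\lambda$. The left side of (6) is thus at most $(Ce^{-4\lambda})^j\sup N(\theta)$. The supremum is over $z,z'$ whose imaginary parts are $\pm2\lambda$ on $T,T'$, respectively, and zero elsewhere.

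Each column of these imaginary parts has at most $s\le k$ nonzero entries. Apply Lemma 6(a) to each column and sum over columns and copies. The $k$ largest values of $\eta_i^2$ then sum to at most
$$C\,\frac kn\log\Big(\frac{en}k\Big)\lambda^2j\le\frac{2C}{C_0}\lambda j\le\frac{\lambda j}4,$$
provided that $C_0$, and then $n$, are large. Since $\lambda j/4\le k$, Lemma 9 gives $N(\theta)\le e^{\lambda j/2}$. As $\lambda\to\infty$, this proves (6).

Now define
$$M_\tau=\sum_{|T|<s}|\partial_T\tilde f_\tau(0)|,\qquad M'_\tau=\sum_{|T|<s}|\partial_T\tilde g_\tau(0)|.$$
The final scheme consists of $\min(\tilde f_\tau,M_\tau)$ and $\min(\tilde g_\tau,M'_\tau)$. By (6), $\sum_\tau M_\tau M'_\tau\le(1+e^{-3\lambda})^{2m}$, which gives the stated cost.

Taylor's formula along the segment from $0$ to $a$ yields
$$\tilde f_\tau(a)-\min(\tilde f_\tau(a),M_\tau)\le s\int_0^1(1-t)^{s-1}\sum_{|T|=s}|\partial_T\tilde f_\tau(ta)|\,dt,$$
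and likewise for $\tilde g_\tau$. By (6), the total probability removed on any input is at most
$$2\binom mse^{-3\lambda s}\le2(Ce^{-\lambda})^s=o(1).\qquad∎$$

*Proof of Proposition 2.* Set $\varepsilon_0=\Delta/10$ and $\lambda_j=\log^{(L-j)}n$. Then $\lambda_{j+1}=e^{\lambda_j}$ and $\lambda_L=n$. Suppose that a protocol attains excess loss $\varepsilon_0$ with fewer than $k(\lambda_1)$ bits, and run it on the hard instance.

By Lemma 7 and Markov's inequality, $\min R\le\Delta/10$ with probability at least $0.95$. Thus $R(\hat H)\le\Delta/5$ with probability at least $0.63$. By Lemma 8, for large $n$,
$$r_\sigma(\hat H)\le\Delta/4<r_{-\sigma}(\hat H)$$
with probability at least $0.6$. The functions $r_+$ and $r_-$ are known to all machines. One additional bit therefore announces a guess that equals $\sigma$ with probability at least $0.6$.

Fix $y$ and the protocol's randomness so that this success probability is preserved. Both are independent of $\sigma$. We obtain a scheme on level $1$ of cost at most $k(\lambda_1)$.

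Apply Lemma 10 successively with $\lambda_1,\dots,\lambda_{L-1}$. After step $j$, the cost is at most $Cn/\lambda_{j+1}^3$. For $j\le L-2$ and large $n$, this is below $k(\lambda_{j+1})$, so the next step applies. We end with a scheme on level $L$ that has cost $O(n^{-2})$ and success probability at least $0.6-o(1)$.

The input to this scheme is $(\sigma y,\mathbf 1)$ with $\sigma$ uniform, and each index guesses correctly for only one value of $\sigma$. Its success probability is therefore at most
$$\frac12\sum_\pi\max f_\pi\cdot\max g_\pi\le\frac12e^{O(n^{-2})}.$$
This is a contradiction for large $n$. All estimates are uniform over the graphs and partitions covered by Lemma 6, so $\mathsf C_{\varepsilon_0}\ge k(\lambda_1)$ for each of them. ∎
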